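# A Short Analysis of Norm-Based Greedy Orderings for Multi-Dimensional Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider jobs that have one component on each of $m$ dedicated machines and are to be sequenced for minimum total completion time. Patkar, Poojari and Porwal showed that the $q$-norm greedy ordering and its static variant are $m$-approximate. We prove this by one short induction using the triangle inequality, which covers both variants and all $1\le q\le\infty$ at once. The same induction applies to random processing times with finite means, when the comparison is with orderings fixed in advance. A separate argument lowers the guarantee to $2\sqrt m+1$ for the static orderings in the deterministic case.

## 1 Problem Description

An assembled product is ready only when the last of its parts is ready. If each kind of part is made on its own machine, an order for the product is a vector of processing times, and the plant must decide in which sequence to serve the orders. Minimising the sum of their completion times is known as vector job scheduling, order scheduling or concurrent open shop scheduling. The problem has 2-approximate algorithms (see Mastrolilli et al., 2010). Our concern is the analysis of its most natural greedy rules.

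Theorem 1 of (Patkar et al., 2005) gives the guarantee $m$ for two families of rules, dynamic and static, indexed by a $q$-norm. The extreme values of $q$ have also been treated elsewhere. Sorting by total or by largest processing time is analysed in (Sung and Yoon, 1998) for two machines and in (Wang and Cheng, 2007) for $m$ machines. The dynamic rule with $q=\infty$ is the earliest completion time rule of (Leung et al., 2005).

For the dynamic rule with general $q$, the only earlier proof we know is that of (Patkar et al., 2005, Section 2.2). It bounds the growth of the *max-norm* of the machine loads at each step, although the rule controls their *$q$-norm*. Bridging the two takes an argument by contradiction with $q$-th powers, repeated use of a convexity inequality, and a comparison of two extremal machines. The static variant is asserted there without a separate proof.

The argument closest to ours is in Section 3.2 of the same report, which treats the max-norm rule on two machines with random processing times. It uses induction and subadditivity to compare the greedy schedule with an auxiliary schedule sorted by expected 1-norm, and then compares that schedule with the optimum. We take the idea of a subadditive induction from there and make two changes.

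1. We follow the norm that the rule itself minimises, and pass to the max-norm only once, at the end. This removes the whole convexity argument and lets one induction serve both variants.
2. We compare the first $i$ greedy jobs with an *arbitrary* set of $i$ jobs. This removes the auxiliary schedule, so a step is saved even for $q=\infty$.

Following the $q$-norm of a load vector is itself a familiar device in on-line load balancing (Awerbuch et al., 1995). None of the cited results is used in our proofs.

### 1.1 Problem definition

INDICES

- $n$ = number of jobs,
- $m$ = number of machines.

DATA

- $J_l=(p_l^1,\dots,p_l^m)$ = job $l$, which needs $p_l^k\ge0$ units of time on machine $k$.

VARIABLES

- $\Pi=(\Pi_1,\dots,\Pi_n)$ = an ordering of the jobs,
- $X_i=J_{\Pi_1}+\dots+J_{\Pi_i}$ = the vector of machine loads after $i$ jobs, with $X_0=0$.

OBJECTIVE

- Minimise the *cost*, that is, the sum of the completion times. A job is complete when all its components are.

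CONSTRAINTS

- Work starts at time $0$, and each machine handles one component at a time.

The *aligned schedule* of $\Pi$ runs the jobs in the order $\Pi$ on every machine, without idle time. Thus

$$C_{\Pi_i}=\|X_i\|_\infty,\qquad \mathrm{cost}(\Pi)=\sum_{i=1}^n C_{\Pi_i}. \tag{1}$$

### 1.2 Terms

We write $\mathrm{OPT}$ for the least cost of any schedule, aligned or not. A rule is *$\rho$-approximate* if its cost is always at most $\rho\cdot\mathrm{OPT}$.

Fix $1\le q\le\infty$. The usual $q$-norm on $\mathbb R^m$ satisfies the triangle inequality and

$$\|V\|_\infty\le\|V\|_q\le\|V\|_1. \tag{2}$$

A job is *available at step $i$* if it is not among $\Pi_1,\dots,\Pi_{i-1}$. Each of the two rules takes as $\Pi_i$ an available job $l$, breaking ties arbitrarily:

- the (dynamic) *$q$-norm greedy ordering* minimises $\|X_{i-1}+J_l\|_q$;
- its *static variant* minimises $\|J_l\|_q$.

## 2 Greedy solutions to the deterministic problem

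### 2.1 Triangle inequality based analysis

Let $\Pi$ be produced by either rule.

*Claim.* For every $0\le i\le n$ and every set $S$ of $i$ jobs, $\ \|X_i\|_q\le\sum_{l\in S}\|J_l\|_q$.

*Proof.* We use induction on $i$. For $i=0$ both sides vanish. For $i\ge1$, only $i-1$ jobs are chosen before step $i$, so some $l\in S$ is available at that step. The greedy choice and the triangle inequality give

$$
\begin{aligned}
\text{dynamic:}\quad &\|X_i\|_q\le\|X_{i-1}+J_l\|_q\le\|X_{i-1}\|_q+\|J_l\|_q,\\
\text{static:}\quad &\|X_i\|_q\le\|X_{i-1}\|_q+\|J_{\Pi_i}\|_q\le\|X_{i-1}\|_q+\|J_l\|_q.
\end{aligned}
$$

Now bound $\|X_{i-1}\|_q$ by the induction hypothesis for $S\setminus\{l\}$. $\square$

Let $T_1\le\dots\le T_n$ be the completion times in an optimal schedule, and let $S_i$ be the set of the first $i$ jobs it completes. By time $T_i$ the $m$ machines have done at most $mT_i$ units of work, and this includes all the work of $S_i$. Hence, by (2) and the Claim,

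$$C_{\Pi_i}\le\|X_i\|_q\le\sum_{l\in S_i}\|J_l\|_q\le\sum_{l\in S_i}\|J_l\|_1\le m\,T_i. \tag{3}$$

Summing over $i$ completes the proof of the following theorem.

**Theorem 1** (Patkar et al., 2005). *For every $1\le q\le\infty$, both the $q$-norm greedy ordering and its static variant give an aligned schedule of cost at most $m\cdot\mathrm{OPT}$.*

Optimality was not used in (3). So the $i$-th greedy job finishes within $m$ times the earliest moment at which any schedule can have finished $i$ jobs.

### 2.2 Other norms and the combination-norm

This subsection and Section 3 are not needed for Theorem 1.

The proof above applies unchanged to any norm $\|\cdot\|$ with

$$\|V\|_\infty\le\|V\|\le\|V\|_1. \tag{4}$$

An example is the combination-norm $\alpha\|V\|_1+(1-\alpha)\|V\|_\infty$, where $0\le\alpha\le1$. Patkar et al. leave open whether sorting by this norm has a guarantee better than $m$, and they report examples of ratio $\sqrt m$ for the greedy rules. We show that every static ordering under (4) has ratio $O(\sqrt m)$.

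Let $\Pi$ sort the jobs by such a norm, and put $s_i=\|J_{\Pi_i}\|$, so that $s_1\le\dots\le s_n$. The $i$ smallest norms satisfy $s_1+\dots+s_i\le\sum_{l\in S_i}\|J_l\|_1\le mT_i$. Summing over $i$ gives

$$\sum_{i=1}^n(n-i+1)\,s_i\le m\cdot\mathrm{OPT}. \tag{5}$$

Let $0\le r<n$. The jobs of $S_{n-r}$ put a load of at most $T_{n-r}$ on each machine. At most $r$ of the jobs $\Pi_1,\dots,\Pi_i$ lie outside $S_{n-r}$, and by (4) each of them adds at most $s_i$ to any machine. Therefore

$$C_{\Pi_i}\le T_{n-r}+r\,s_i. \tag{6}$$

Fix a positive integer $t$ and use (6) with $r=\lfloor(n-i)/t\rfloor$. Each value of $r$ arises for at most $t$ indices $i$. Summing over $i$ and applying (5),

$$\mathrm{cost}(\Pi)\le t\cdot\mathrm{OPT}+\frac1t\sum_{i=1}^n(n-i)\,s_i\le\Big(t+\frac mt\Big)\mathrm{OPT}.$$

The choice $t=\lceil\sqrt m\,\rceil$ gives the following.

**Theorem 2.** *For deterministic processing times, the static ordering by any norm satisfying (4) has cost at most $(2\sqrt m+1)\cdot\mathrm{OPT}$.*

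## 3 Greedy solutions to the stochastic problem

Now let $J_1,\dots,J_n$ be non-negative random vectors with finite means and any joint distribution. The two rules are defined as before, with $E\|\cdot\|_q$ in place of $\|\cdot\|_q$. Each fixes an ordering $\Pi$ before any processing time is observed.

Since $E\|\cdot\|_q$ satisfies the triangle inequality, the Claim holds for it with the same proof. Let $\sigma$ be any fixed ordering and take $S=\{\sigma_1,\dots,\sigma_i\}$. The 1-norm is additive on non-negative vectors, so

$$E\|X_i\|_\infty\le E\|X_i\|_q\le\sum_{l\in S}E\|J_l\|_q\le E\Big\|\sum_{l\in S}J_l\Big\|_1\le m\,E\Big\|\sum_{l\in S}J_l\Big\|_\infty. \tag{7}$$

The last expectation is the expected completion time of the $i$-th job of $\sigma$. Summing over $i$ gives the following.

**Theorem 3.** *For non-negative random processing times with finite means and any $1\le q\le\infty$, both rules have expected cost at most $m$ times that of the best ordering fixed in advance.*

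Patkar et al. prove the dynamic case with $m=2$ and $q=\infty$, and state the factor $m$ in their summary.

## 4 Summary

The factor $m$ rests on two facts. After $i$ greedy steps, the norm of the load vector is at most the total work of any $i$ jobs. And $m$ machines do at most $m$ units of work per unit of time. These facts cover every $q$ and both variants, and they carry over to expected costs of fixed orderings.

For deterministic static orderings the guarantee improves to $2\sqrt m+1$. That argument needs the jobs to be sorted by norm, and we leave open whether an $O(\sqrt m)$ bound holds for the dynamic rules with $q>1$.
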